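\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nX}{\tilde X_n}
\newcommand{\anv}{\mathtt{a^*_{NV}}}
\newcommand{\alc}{\mathtt{a^*_{LC}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Consistency of\\ Loss-Calibrated Variational Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
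\maketitle

\begin{abstract}
We give a one-page proof that the loss-calibrated variational Bayes (LCVB) posterior is almost surely consistent, a result stated by Jaiswal, Honnappa and Rao. The proof uses Jensen's inequality, Fubini's theorem and the strong law of large numbers, and no asymptotic fact about the exact posterior. The original statement is false as printed. We prove its full conclusion under two conditions that the original argument uses tacitly, and show that neither can be omitted. Local asymptotic normality and the conditions on rates and entropy are then unnecessary. With a similar correction, one further inequality gives the consistency of both the LCVB and the naive variational decision rules.
\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the consistency of \emph{loss-calibrated variational Bayes} (LCVB). Let $G(a,\theta)>0$ be the risk of a decision $a\in\cA\subset\R^s$ when the parameter is $\theta\in\Theta\subset\R^d$. A prior density $\pi$ and a sample $\nX=(\xi_1,\dots,\xi_n)$, generated under an unknown $\theta_0$, determine a posterior $\pi_n=\pi(\cdot|\nX)$. A Bayes decision minimizes $\int G(a,\theta)\pi_n(\theta)\,d\theta$. When this integral is out of reach, LCVB chooses a tractable family $\cQ$ and solves
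\begin{equation}\label{eq:lcvb}
\min_{a\in\cA}\ \max_{q\in\cQ}\ \Big\{\int q(\theta)\log G(a,\theta)\,d\theta-\KL(q\|\pi_n)\Big\},
\end{equation}
with $\KL$ the Kullback--Leibler divergence. The main theorem of Jaiswal, Honnappa and Rao \cite[Proposition 3.1]{JHR} asserts that, for each $a$, the inner maximizer converges weakly to the point mass $\delta_{\theta_0}$ almost surely. From this they derive the consistency of the decisions.

The method is due to Lacoste-Julien, Husz\'ar and Ghahramani \cite{LHG}. The argument in \cite{JHR} builds on Wang and Blei \cite{WB} and has three parts. It quotes the consistency of $\pi_n$, bounds the optimal divergence by a Laplace expansion, and transfers consistency by lower semicontinuity of $\KL$. Nguyen, Westerhout, Guilmeau and Arbel \cite{NWGA} recently gave a short and general proof of the transfer step, using an inequality of Ray and Szab\'o \cite{RS}. Posterior consistency and bounded divergence remain its inputs, and they verify the latter from Hessian bounds and a weak limit for the rescaled posterior. A second route starts from exponentially powerful tests and a lower bound on the marginal likelihood. It gives convergence rates \cite{ZG}, has been applied to LCVB \cite{JHRrisk}, and for consistency needs only a divergence of order $o(n)$ \cite{BLM}. A third route uses $\Gamma$-convergence \cite{Kn}.

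Our proof of Proposition~\ref{prop:main} is closest to the second route, but omits the analysis of the posterior altogether. We estimate the variational free energy directly. One application of Jensen's inequality shows that any mass placed away from $\theta_0$ costs a multiple of $n$. The strong law, applied to a member of $\cQ$ that does not change with $n$, shows that the optimum costs at most $o(n)$. No likelihood expansion, concentration inequality, lower bound on the marginal likelihood or compactness argument is needed. Proposition~\ref{prop:dec} then treats the decisions.

The hypotheses of \cite{JHR} have to be corrected before any proof can be given. In Example~\ref{ex:family} they all hold, and yet the LCVB posterior equals the prior for all large $n$. What is missing are the two conditions of Schwartz's theorem \cite{Sc}, one of them adapted to $\cQ$. We identify where the original argument relies on each, and we prove the same almost sure conclusion.

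Section~\ref{sec:vb} fixes notation. Sections~\ref{sec:post} and~\ref{sec:dec} state the results on approximate posteriors and on decisions. Section~\ref{sec:ex} checks the assumptions for the newsvendor problem and gives the counterexamples. The two proofs are in the appendix.

\section{Variational Bayes for Decision Problems}\label{sec:vb}

The observations are i.i.d.\ with law $P_0=P_{\theta_0}$, and $P_\theta$ has a jointly measurable density $p(x|\theta)$. We use $P_\theta$ and $\E_\theta$ also for the whole sample. The family $\cQ$ is a fixed set of probability densities on $\Theta$, and $q(U)$ denotes the mass that $q$ gives to $U$. Integrals without a differential are over $\theta$. As in \cite{JHR}, the optima below are taken to be attained. Ties may be broken arbitrarily.

\subsection{The Naive Method}

Write $H_q(a)=\int q\,G(a,\cdot)$. Naive variational Bayes (NVB) first approximates and then decides:
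\[
q_n^*\in\argmin_{q\in\cQ}\KL(q\|\pi_n),\qquad
\anv(\nX)=\argmin_{a\in\cA}H_{q_n^*}(a).
\]
Let $R_n(\theta)=\prod_{i\le n}p(\xi_i|\theta)/p(\xi_i|\theta_0)$. Cancelling the density of $P_0$ shows that
\begin{equation}\label{eq:change}
\E_0[R_n(\theta)Y]\le\E_\theta[Y]\qquad\text{for every statistic }Y=Y(\nX)\ge0.
\end{equation}
In particular $\int\pi R_n<\infty$ almost surely. Since $\pi_n\propto\pi R_n$, the \emph{free energy}
\[
J_n(q):=\int q\log\frac{q}{\pi R_n}=\KL(q\|\pi_n)-\log\int\pi R_n
\]
differs from $\KL(q\|\pi_n)$ by a term that does not involve $q$.

\subsection{The Loss-Calibrated Method}

Let $\cF_n(a,q)$ be the expression in braces in \eqref{eq:lcvb}. The LCVB posterior and decision set are
\[
q^*_{a,n}\in\argmax_{q\in\cQ}\cF_n(a,q),\qquad
\alc(\nX)=\argmin_{a\in\cA}\cF_n(a,q^*_{a,n}).
\]
Equivalently, $q^*_{a,n}$ minimizes $J_n(q)-\int q\log G(a,\cdot)$ over $\cQ$.

\section{Consistency of the LCVB Posterior}\label{sec:post}

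For comparison, we first list the hypotheses of \cite[Section 2.2 and Assumptions 3.1--3.4]{JHR}.
\begin{itemize}
\item[(H1)] The prior density is bounded, continuous and positive at $\theta_0$.
\item[(H2)] The risk has a positive infimum. It is continuous in $a$, and for each $a$ it is locally Lipschitz in $\theta$ and uniformly integrable with respect to the members of $\cQ$.
\item[(H3)] The model is locally asymptotically normal (LAN).
\item[(H4)] The family $\cQ$ has members absolutely continuous with respect to $\pi_n$. It contains a sequence $q_n$ with variance $O(1/n)$, whose mean is the maximum likelihood estimate $\hat\theta_n\to\theta_0$, and whose rescaled densities have positive finite entropy.
\end{itemize}

We use three assumptions in their place. The first says that the data can tell $\theta_0$ from distant parameters.

\begin{assumption}\label{as:test}
For every open ball $U$ centered at $\theta_0$ there are an integer $m$ and an event $B$, determined by $m$ observations, such that $P_0(B)\ge2/3$ and $P_\theta(B)\le1/3$ for all $\theta\notin U$.
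\end{assumption}

This holds whenever there are uniformly consistent tests $\phi_n$ of $\theta_0$ against $U^c$: take $B=\{\phi_m\le1/2\}$ with $m$ large. Such tests are assumed by Wang and Blei \cite[Assumption 1]{WB}. They are also a hypothesis of Schwartz's theorem, which \cite{JHR} invokes for the posterior consistency needed in its Lemma A.1.

The second assumption says that $\cQ$ can approximate the truth. Put $D(\theta)=\KL(P_0\|P_\theta)$.

\begin{assumption}\label{as:family}
For every $\epsilon>0$ there is $r\in\cQ$ with $\KL(r\|\pi)<\infty$ and $\int rD\le\epsilon$.
\end{assumption}

This is the condition of Alquier and Ridgway \cite{AR} with the rates removed. It follows from (H4) as soon as, along one sample path,
\begin{equation}\label{eq:tails}
\int q_n\log\pi>-\infty\quad\text{for large }n,\qquad\text{and}\qquad\int q_nD\to0.
\end{equation}
The proof of \cite[Lemma A.3]{JHR} takes more than \eqref{eq:tails} for granted. It treats the first integral as finite, although (H1) bounds it only from above. It also applies the LAN expansion on compact sets of parameters that increase to $\Theta$. If that expansion holds at a fixed $\theta$, division by $n$ gives $D(\theta)=\frac12(\theta-\theta_0)^TI(\theta_0)(\theta-\theta_0)$, where $I$ is the information matrix. Then $\int q_nD=O(\|\hat\theta_n-\theta_0\|^2+1/n)\to0$. So Assumption~\ref{as:family} holds whenever those two steps are valid.

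The third assumption is a consequence of (H2).

\begin{assumption}\label{as:risk}
We have $g:=\inf_{a,\theta}G(a,\theta)>0$, and $C_a:=\sup_{q\in\cQ}H_q(a)<\infty$ for each $a\in\cA$.
\end{assumption}

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{as:test}--\ref{as:risk}, with $P_0$-probability one,
\[
q^*_{a,n}\Rightarrow\delta_{\theta_0}\quad\text{as }n\to\infty,\quad\text{for all }a\in\cA.
\]
In particular, \cite[Proposition 3.1]{JHR} holds once Assumption~\ref{as:test} and \eqref{eq:tails} are added to (H1)--(H4).
\end{proposition}

The case $G\equiv1$ is the naive method.

\begin{corollary}\label{cor:nvb}
Under Assumptions~\ref{as:test} and~\ref{as:family}, $q_n^*\Rightarrow\delta_{\theta_0}$ almost surely.
\end{corollary}

The proof is in Appendix~\ref{app:main}. Each of its devices is known, and our contribution is to combine them so that the posterior drops out. The Jensen step is the Donsker--Varadhan inequality, used for variational posteriors in \cite{AR,ZG} and applied to an indicator in \cite{RS,NWGA}. Repeating one test on blocks of data goes back to Le Cam and Schwartz. Multiplying a stake according to the outcomes is testing by betting \cite{Ke,Sh}. The strong law for a log-likelihood averaged over a fixed distribution appears in the proof of Schwartz's theorem in \cite[Chapter 6]{GV}.

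We add three remarks on scope. First, let $\cQ$ consist of all densities, and suppose that the prior charges each set $\{D\le\epsilon\}$. Conditioning the prior on these sets verifies Assumption~\ref{as:family}. Thus Corollary~\ref{cor:nvb} contains Schwartz's theorem for this setting.

Second, the bound $C_a<\infty$ can be replaced, for a given $a$, by $H_\pi(a)<\infty$. Indeed, $q^*_{a,n}$ is then the NVB posterior for the prior $\pi^a=G(a,\cdot)\pi/H_\pi(a)$. Since $\KL(r\|\pi^a)\le\KL(r\|\pi)+\log(H_\pi(a)/g)$, Corollary~\ref{cor:nvb} applies. Lemmas A.1 and A.2 of \cite{JHR} use both kinds of integrability, and either one suffices here.

Third, the proof uses optimality only up to an error of $o(n)$ in the objective. Approximate optimizers of that accuracy are therefore consistent too.

\section{Consistency of the Decision Rules}\label{sec:dec}

Let $H_0(a)=G(a,\theta_0)$, $V_0=\min_{\cA}H_0$ and $A^*=\argmin_{\cA}H_0$.

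\begin{assumption}\label{as:dec}
\leavevmode
\begin{enumerate}
\item The set $\cA$ is compact, and $\sup_{q\in\cQ}\int_{\{G(a,\cdot)>t\}}q\,G(a,\cdot)\to0$ as $t\to\infty$, for each $a$.
\item The function $G$ is jointly continuous at every point of $\cA\times\{\theta_0\}$.
\end{enumerate}
\end{assumption}

The first part is the compactness and uniform integrability assumed in \cite{JHR}. The second follows from (H2) if the Lipschitz constants are bounded in $a$. Example~\ref{ex:dec} shows that (H2) alone is not enough.

\begin{proposition}\label{prop:dec}
Under Assumptions~\ref{as:test}--\ref{as:risk} and~\ref{as:dec}, with $P_0$-probability one, every sequence $a_n\in\anv(\nX)\cup\alc(\nX)$ satisfies
\[
H_0(a_n)\to V_0\qquad\text{and}\qquad\operatorname{dist}(a_n,A^*)\to0.
\]
\end{proposition}

Appendix~\ref{app:dec} proves this for both rules at once. Both decision sets thus lie eventually in any given neighborhood of $A^*$, and this is how the limiting inclusions in \cite[Propositions 4.2 and 4.3]{JHR} should be read. The argument there treats $\inf_{a\notin A^*}H_0(a)-V_0$ as positive. When it is, as for finite $\cA$, Proposition~\ref{prop:dec} gives exact inclusion in $A^*$ for large $n$. In general exact inclusion fails even for the Bayes rule. With a Gaussian posterior and $G=1+\min\{(a-\theta)^2,1\}$, that rule returns the posterior mean whenever the mean lies in $\cA$.

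\section{Examples}\label{sec:ex}

We begin with the model studied numerically in \cite{JHR}.

\begin{example}[The newsvendor]
Demand is exponential with rate $\theta$, the prior is inverse gamma, $\cA=[\underline a,\overline a]\subset(0,\infty)$, and
\[
G(a,\theta)=h\,\E_\theta(a-\xi)^++b\,\E_\theta(\xi-a)^+,\qquad h,b>0.
\]
Let $\cQ$ consist of the gamma densities with shape at least $3$ and mean at least $\eta$, where $0<\eta<\theta_0$.

Since $P_\theta(\xi>1)=e^{-\theta}$, Chebyshev's inequality for the frequency of $\{\xi_i>1\}$ gives Assumption~\ref{as:test}. Next, $D(\theta)=\theta/\theta_0-1+\log(\theta_0/\theta)$. The gamma density $r$ with mean $\theta_0$ and shape $k\ge3$ has $\KL(r\|\pi)<\infty$, and Jensen's inequality gives $\int rD\le\log\frac{k}{k-1}$. This verifies Assumption~\ref{as:family}.

Finally, $G$ is smooth and
\[
h\,\E_\theta(\underline a-\xi)^++b\,\E_\theta(\xi-\overline a)^+\le G(a,\theta)\le h\overline a+b/\theta.
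\]
The two terms on the left are positive, one increasing and one decreasing in $\theta$, so $g>0$. Also $\int q\,\theta^{-2}\le9/(2\eta^2)$ for $q\in\cQ$, which gives uniform integrability. Hence Assumptions~\ref{as:risk} and~\ref{as:dec} hold.
\end{example}

The other examples show that none of the three added conditions can be omitted. In each, $\Theta=\R$, $\pi=\cN(0,1)$ and $P_\theta=\cN(\mu(\theta),1)$, where $\mu$ is a polynomial with $\mu'(\theta_0)\ne0$. So (H1) holds and the model is LAN at $\theta_0$. We write $\bar\xi_n$ for the sample mean.

\begin{example}[Assumption~\ref{as:family} cannot be omitted]\label{ex:family}
Take $\mu(\theta)=\theta+\theta^3$, $\theta_0=0$ and $G\equiv1$. Tests based on $\bar\xi_m$ give Assumption~\ref{as:test}. Let $\cQ$ consist of $\pi$ and the mixtures
\[
q_{t,k}=(1-k^{-3})\,\cN(t,1/k)+k^{-3}\,\cN(t,k^2),\qquad t\in\R,\ k\ge2.
\]
The density $q_{\hat\theta_n,n}$ has mean $\hat\theta_n=\mu^{-1}(\bar\xi_n)$ and variance at most $2/n$. After rescaling by $\sqrt n$, its entropy is at least $\frac12\log(2\pi e)$ by concavity, and is finite because its variance is. So (H4) holds. For every $q\in\cQ$,
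\[
J_n(q)=\KL(q\|\pi)+\frac n2\int q\,(\mu-\bar\xi_n)^2-\frac n2\,\bar\xi_n^2<\infty.
\]
Suppose that $|\bar\xi_n|\le1$. For $q=\pi$ the integral equals $22+\bar\xi_n^2\le23$. For $q=q_{t,k}$ we have $\int q\mu^2\ge\int q\,\theta^6\ge15k^3\ge120$. Since $(\mu-\bar\xi_n)^2\ge\mu^2/2-1$, the integral is then at least $59$. Therefore $q^*_{a,n}=\pi$ for all large $n$, almost surely.
\end{example}

\begin{example}[Assumption~\ref{as:test} cannot be omitted]
Take $\mu(\theta)=\theta^2$, $\theta_0=1$, $G\equiv1$, and let $\cQ$ consist of all densities. Assumption~\ref{as:family} holds, and so does (H4) with the nonnegative maximum likelihood estimate. But $q^*_{a,n}=\pi_n$ is symmetric about $0$, so it cannot converge to $\delta_1$.
\end{example}

\begin{example}[Joint continuity cannot be omitted]\label{ex:dec}
Take $\mu(\theta)=\theta$, $\theta_0=0$, $\cA=[0,1]$, and let $\cQ$ consist of all densities. Both decision rules are then the Bayes rule. Put $\psi(t)=t^2/(1+t^4)$. For $Z\sim\cN(0,1)$, let $c\in(0,1/2]$ be the minimum of $\E\psi(u+vZ)$ over the circle $u^2+v^2=1$. Define
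\[
G(0,\theta)=2,\qquad G(a,\theta)=2-ca/2-\psi(\theta/a)\quad\text{for }a>0.
\]
Then (H1)--(H4) hold, as do all our assumptions except Assumption~\ref{as:dec}(2), and $A^*=\{1\}$. The posterior is $\cN(t_n,s_n^2)$ with $t_n,s_n\to0$ almost surely. At $a=(t_n^2+s_n^2)^{1/2}$ the posterior risk is at most $2-c$. On each interval $[\delta,1]$ with $\delta>0$ it converges uniformly to $H_0\ge2-c/2$. Hence the decisions converge to $0\notin A^*$.
\end{example}

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{lemma}\label{lem:lower}
Let $U$, $m$ and $B$ be as in Assumption~\ref{as:test}. Almost surely, for all large $n$, every density $q$ satisfies
\[
q(U^c)\le\frac{5m}{n}\,\big(J_n(q)+2\log n\big).
\]
\end{lemma}

\begin{proof}
Form $\lfloor n/m\rfloor$ consecutive blocks of $m$ observations. Starting from $1$, double a stake for each block that lies in $B$ and halve it for each block that does not. Call the result $W_n$. Under $P_0$ the logarithm of each factor has mean at least $\frac13\log2>\frac15$. By the strong law, almost surely $\log W_n\ge n/(5m)$ for large $n$. Under $P_\theta$ with $\theta\notin U$, each factor has mean at most $2\cdot\frac13+\frac12\cdot\frac23=1$, so $\E_\theta W_n\le1$.

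Let $f_n(\theta)$ equal $1$ on $U$ and $W_n$ on $U^c$, and put $M_n=\int f_n\pi R_n$. By Fubini's theorem and \eqref{eq:change}, $\E_0M_n\le1$. Thus $\sum_nM_n/n^2$ has finite mean, and almost surely $M_n\le n^2$ for large $n$. For such $n$ and any $q$ with $J_n(q)<\infty$, Jensen's inequality gives
\[
q(U^c)\log W_n-J_n(q)=\int q\log\frac{f_n\pi R_n}{q}\le\log M_n\le2\log n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:upper}
Under Assumption~\ref{as:family}, $\limsup_n\frac1n\inf_{q\in\cQ}J_n(q)\le0$ almost surely.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and take the corresponding $r\in\cQ$. Then
\[
J_n(r)=\KL(r\|\pi)+\sum_{i=1}^n\int r(\theta)\log\frac{p(\xi_i|\theta_0)}{p(\xi_i|\theta)}\,d\theta .
\]
The negative part of the logarithm is at most $p(\xi_i|\theta)/p(\xi_i|\theta_0)$, which has mean at most $1$. So Fubini's theorem applies, and the summands are i.i.d.\ with mean $\int rD\in[0,\epsilon]$. The strong law gives $\lim_nJ_n(r)/n\le\epsilon$ almost surely. Now take $\epsilon=1,\frac12,\frac13,\dots$
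\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For every $q\in\cQ$ we have $\log g\le\int q\log G(a,\cdot)\le\log C_a$. Hence
\[
J_n(q^*_{a,n})\le\inf_{q\in\cQ}J_n(q)+\log(C_a/g).
\]
The two lemmas now give $q^*_{a,n}(U^c)\to0$, outside a null set that does not depend on $a$. Applying this to the balls of radius $1,\frac12,\frac13,\dots$ yields $q^*_{a,n}\Rightarrow\delta_{\theta_0}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}

\begin{proof}
Fix $a\in A^*$. We work on the almost sure event on which $q^*_n$ and $q^*_{a,n}$ converge to $\delta_{\theta_0}$ and, for large $n$, have finite divergence from $\pi_n$. We claim that
\begin{equation}\label{eq:compare}
\int q_n^*\log G(a_n,\cdot)\le\log\max\big\{H_{q^*_n}(a),\,H_{q^*_{a,n}}(a)\big\}.
\end{equation}
If $a_n\in\anv(\nX)$, this follows from Jensen's inequality and $H_{q_n^*}(a_n)\le H_{q_n^*}(a)$. If $a_n\in\alc(\nX)$, then
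\[
\cF_n(a_n,q_n^*)\le\cF_n(a_n,q^*_{a_n,n})\le\cF_n(a,q^*_{a,n}).
\]
Adding $\KL(q^*_n\|\pi_n)\le\KL(q^*_{a,n}\|\pi_n)$ gives $\int q^*_n\log G(a_n,\cdot)\le\int q^*_{a,n}\log G(a,\cdot)$, and Jensen's inequality again yields \eqref{eq:compare}.

The right side of \eqref{eq:compare} tends to $\log V_0$, because $G(a,\cdot)$ is continuous at $\theta_0$ and uniformly integrable over $\cQ$. To bound the left side, let $\epsilon>0$. By joint continuity and the compactness of $\cA$, there is a ball $U$ centered at $\theta_0$ such that $\log G(a',\theta)\ge\log H_0(a')-\epsilon$ for all $a'\in\cA$ and $\theta\in U$. Since $\log H_0$ is bounded, the left side is at least
\[
q^*_n(U)\big(\log H_0(a_n)-\epsilon\big)+q^*_n(U^c)\log g=\log H_0(a_n)-\epsilon+o(1).
\]
As $\epsilon$ is arbitrary, $H_0(a_n)\to V_0$. By continuity every limit point of $(a_n)$ lies in $A^*$, and compactness gives $\operatorname{dist}(a_n,A^*)\to0$.
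\end{proof}

\end{document}
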